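# How Much Information a Larger Menu Can Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summary of evidence that preserves every two-action decision exactly also preserves every finite decision. We study what remains of this principle when the summary is approximate and its information is charged. Let $\mathsf R_d(D)$ be the least mutual information that keeps regret at most $D$ on all tasks with $d$ actions and losses in $[0,1]$. For fixed $d\ge3$ and $\lambda\ge1$, we compare $\mathsf R_d(\lambda D)$ with $\mathsf R_2(D)$ in the worst case over experiments. If $\lambda\ge\binom d2$, the larger menu needs no additional information. This threshold is exact: for every smaller $\lambda$ and every sufficiently small $D$, some finite experiment has $\mathsf R_2(D)=O(\log(1/D))$ and $\mathsf R_d(\lambda D)=\Omega(D^{-4}/\log(1/D))$. If $\lambda>4\sqrt{2d}$, every experiment satisfies $\mathsf R_d(\lambda D)\le O(D^{-4})\,\mathsf R_2(D)$. The exponent four is therefore optimal for $4\sqrt{2d}<\lambda<\binom d2$, a range that is nonempty when $d\ge6$. If $\lambda<(d-1)/\sqrt d$ and $D$ is small, the binary rate can be zero while the $d$-action rate is infinite. We also show that a fixed summary with binary regret at most $\delta$ has worst-case $d$-action regret of order $\min\{d^2\delta,\sqrt{d\delta},1\}$, with absolute constants.

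## 1 Preparing for a larger menu

A memory is often tested with yes-or-no questions and then used to choose among several alternatives. If it answers every binary question as well as the original evidence, nothing relevant has been lost. A memory of bounded size usually meets this test only approximately. Its value for the larger choice then depends on how the small errors combine.

Soltanalian [1] studies this problem within a theory of information retained before its purpose is known. Proposition 6 of that paper implies that regret $\delta$ on all bounded binary tasks gives regret at most $\sqrt{2d\delta}$ on all bounded tasks with $d$ actions. Thus finite summaries can approach zero regret for one fixed action count exactly when they can for every other. The same paper shows that this equivalence fails when all finite action counts are admitted together.

These results leave two quantities undetermined. One is the largest regret that a summary with a binary guarantee can suffer on $d$ actions. The other is the information needed when the encoder may return to the evidence and prepare a new summary for $d$ actions.

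### 1.1 The main comparison

We determine the first quantity up to absolute constants. The square-root bound has the optimal order for $d^{-3}\le\delta\le d^{-1}$. Below that range the correct law is linear, with limiting slope exactly $\binom d2$.

Our main result concerns the second quantity. Suppose binary tasks are served at regret $D$, and $d$-action tasks are allowed regret $\lambda D$. Table 1 shows how much the required information can grow.

| Regret allowance | Worst-case factor of increase in information |
|---|---|
| $\lambda<(d-1)/\sqrt d$ | Infinite |
| $4\sqrt{2d}<\lambda<\binom d2$ | $D^{-4+o(1)}$ |
| $\lambda\ge\binom d2$ | At most one |

*Table 1. Three regimes for fixed $d\ge3$ and $\lambda\ge1$, as $D\downarrow0$. The middle range is nonempty for $d\ge6$. Its lower bound holds for every $d\ge3$ and $\lambda<\binom d2$.*

The change at $\binom d2$ is abrupt. Any summary with binary regret $D$ serves three actions at regret $3D$. Yet regret $2.99D$ can require $D^{-4+o(1)}$ bits in an experiment where $O(\log(1/D))$ bits give the binary guarantee.

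### 1.2 Relation to comparison of experiments and regularity

Comparison of experiments through problems with a bounded number of actions is classical [2]. Pfanzagl characterizes exact sufficiency by the power functions of tests [3]. Reductions to binary decisions are known for two-point sources [2, 4] and for ordered convex losses [5]. Here the source is arbitrary and the actions have no order. The closest bound we know in this setting is [1, Proposition 6].

Our linear upper bound combines two known facts. The permutohedron is a Minkowski sum both of segments and of hypersimplices [6]. Information is more valuable in one decision problem than in another when the difference of their value functions is convex [7]. The main work is to show that the resulting constant is optimal, even when the evidence may be encoded again with far more information.

The fourth-power upper bound uses the refinement argument of Frieze and Kannan [8], with an entropy increment as in Tao [9]. Hu et al. use greedy entropy increments to encode Boolean task families [10]. Bedaywi et al. use regular coarsenings to design communication protocols, and pass from one-bit tests to longer protocols with a square-root loss [11]. These works bound description length in terms of a density, a dual VC dimension, or the communication complexity of one game. Our hypothesis is only that some low-information state has small binary regret. The evidence itself may carry infinite information about the source.

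The matching lower bound uses a randomly perturbed distribution observed through few samples, an idea from Paninski's lower bound for uniformity testing [12]. We combine it with a short message that makes the perturbation useless for almost all binary comparisons while leaving it useful for a larger menu.

## 2 Menus, regret, and retained information

We use the model of [1]. An *experiment* is a pair $(\Theta,Y)$ of standard Borel random variables, called the source and the evidence. A *$d$-action task* is a tuple $\ell=(\ell_1,\dots,\ell_d)$ of measurable functions from the source space to $[0,1]$. Its Bayes risk given a variable $V$ is
$$
b_V(\ell)=\mathbb E\min_a\mathbb E[\ell_a(\Theta)\mid V].
$$
A *retained state* is any $U$ for which $\Theta\to Y\to U$ is a Markov chain. Randomized encoders are allowed, and any shared seed is part of $U$. With the supremum taken over all $d$-action tasks, put
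$$
\Delta_d(U)=\sup_\ell\{b_U(\ell)-b_Y(\ell)\},\qquad
\mathsf R_d(D)=\inf\{I(Y;U):\Delta_d(U)\le D\}.
$$
Information is measured in bits. The *floor* is $\Gamma_d=\inf\{D:\mathsf R_d(D)<\infty\}$. By [1, Theorem 4], it is also the infimum of the regret over finite summaries.

The regret of a binary task depends only on the difference $f$ of its two losses. Since $\min(x,y)=(x+y-|x-y|)/2$,
$$
\Delta_2(U)=\frac12\sup_{|f|\le1}\Big\{\big\|\mathbb E[f(\Theta)\mid Y]\big\|_1-\big\|\mathbb E[f(\Theta)\mid U]\big\|_1\Big\}.
\tag{1}
$$

**Definition 1 (Price of a menu).** The price $\mathsf P_d(\lambda,D)$ is the infimum of all $p>0$ such that $\mathsf R_d(\lambda D)\le p\,\mathsf R_2(D)$ in every experiment. It is infinite if there is no such $p$.

Throughout, $m=\binom d2$. We write $Qf=\int f\,dQ$, and $|v|$ for the Euclidean norm of a vector. Most examples are specified by the law of $Y$ and the posterior $\Pi_Y=\mathcal L(\Theta\mid Y)$.

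## 3 What a binary guarantee certifies

First keep the retained state fixed. Let $\Phi_d(\delta)$ be the supremum of $\Delta_d(U)$ over all experiments and all retained states with $\Delta_2(U)\le\delta$.

**Theorem 2 (Transfer law for a fixed state).** *There is an absolute constant $c>0$ such that, for all $d\ge3$ and $\delta>0$,*
$$
\boxed{\;c\min\{d^2\delta,\sqrt{d\delta},1\}\le\Phi_d(\delta)\le\min\Big\{\tbinom d2\delta,\sqrt{2d\delta},1\Big\}.\;}
\tag{2}
$$
*For each fixed $d$, $\Phi_d(\delta)/\delta\to\binom d2$ as $\delta\downarrow0$.*

*Proof of the upper bound.* Fix a task. Put $X_a=\mathbb E[\ell_a\mid Y]$ and $Z_a=\mathbb E[\ell_a\mid U]$, so that $Z=\mathbb E[X\mid U]$. Sorting the coordinates of $x\in\mathbb R^d$ shows that
$$
\sum_{a<b}\min(x_a,x_b)-\min_ax_a=\sum_{j=2}^{d-1}\ \min_{|S|=j}\sum_{a\in S}x_a.
$$
The right side is concave. Conditional Jensen's inequality therefore gives
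$$
\mathbb E\min_aZ_a-\mathbb E\min_aX_a
\le\sum_{a<b}\big\{\mathbb E\min(Z_a,Z_b)-\mathbb E\min(X_a,X_b)\big\}\le m\delta.
$$

The square-root bound follows from the argument of [1, Proposition 6], which applies to any retained state. The binary task with losses $\ell_a$ and a constant $t\in[0,1]$ gives $\mathbb E|X_a-t|-\mathbb E|Z_a-t|\le2\delta$. Integrating over $t$ yields $\mathbb E(X_a-Z_a)^2\le2\delta$. The regret is at most $\mathbb E|X-Z|\le\sqrt{2d\delta}$. It is also at most one. $\square$

For the lower bound, the retained state names a random pair of tied actions, and the discarded evidence breaks the tie. A $d$-action task benefits from that evidence whichever pair is named. A binary task benefits only when its posterior loss difference is already close to zero. We add retained information that spreads out this difference without disturbing the tie, and call this information a *mask*. For every binary task, the mask is effective on all but one of the $m$ pairs. Appendix A gives the construction.

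## 4 The price of a larger menu

The example behind Theorem 2 discards only one bit, so a new encoder could repair it cheaply. The next theorem allows every new encoder.

**Theorem 3 (Three regimes of information cost).** *Fix $d\ge3$ and $\lambda\ge1$.*

*(i) If $\lambda\ge\binom d2$, then $\mathsf R_d(\lambda D)\le\mathsf R_2(D)$ for every experiment and every $D>0$.*

*(ii) If $\lambda>4\sqrt{2d}$, then for every experiment and every $D>0$,*
$$
\mathsf R_d(\lambda D)\le\frac{81d^2}{(\lambda-4\sqrt{2d})^4}\,\frac{\mathsf R_2(D)}{D^4}.
\tag{3}
$$

*(iii) If $\lambda<\binom d2$, there are $c,C,D_0>0$, depending only on $d$ and $\lambda$, such that for every $0<D\le D_0$ some experiment with finite source and evidence satisfies*
$$
\mathsf R_2(D)\le C\log_2\frac1D,\qquad
\mathsf R_d(\lambda D)\ge\frac{c}{D^4\log_2(1/D)}.
\tag{4}
$$
*The binary bound is achieved by a deterministic message of at most that length.*

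*(iv) If $\lambda<(d-1)/\sqrt d$, then for every $0<D\le1/(4\sqrt d)$ some experiment has $\mathsf R_2(D)=0$ and $\mathsf R_d(\lambda D)=\infty$.*

*In particular, when $4\sqrt{2d}<\lambda<\binom d2$, there are $c',C'>0$ depending only on $d,\lambda$ such that, for all sufficiently small $D$,*
$$
\boxed{\;\frac{c'}{D^4\log_2^2(1/D)}\le\mathsf P_d(\lambda,D)\le\frac{C'}{D^4}.\;}
\tag{5}
$$

Part (i) follows from Theorem 2, and (5) follows from (ii) and (iii). Appendices B, C, and D prove parts (ii), (iii), and (iv), respectively. The experiments in (iii) are finite, so [1, Theorem 3] identifies their rates with operational block-coding rates.

### 4.1 Why the fourth power suffices

Start from a state $U$ with $M$ bits of information and binary regret $D$. A first refinement finds $O(M/D^2)$ bits of the *source* that account for what $U$ can predict. The rest of any bounded function of the source is nearly unpredictable from $U$. By (1), it is then nearly unpredictable from the full evidence as well.

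A second refinement finds $O(M/D^4)$ bits of the *evidence* that account for its dependence on those source bits. This statistic approximates the posterior mean of every bounded function to within $O(D)$ in $L^1$. Khintchine's inequality converts that approximation into $d$-action regret $O(\sqrt d\,D)$.

### 4.2 Why the fourth power is needed

Both refinements can be costly in the same experiment. The evidence contains $n$ independent signs, which perturb a distribution on a small set of words in $\{\pm1\}^n$. Each coordinate acquires a bias of about $n^{-1/2}$. The source contains $r$ samples from this distribution, so each sign is worth about $D\approx\sqrt{r/n}$ in predicting the corresponding sample majority.

The mask reveals one sample without its position. This costs $O(\log n)$ bits and moves the relevant predictions by about $r^{-1/2}$. It dominates the effect of the signs as long as $r$ is a small multiple of $D^{-2}$. The construction therefore accommodates about $D^{-4}$ independent signs. Appendix C makes these estimates uniform over all bounded binary tasks.

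## 5 Consequences and conclusions

The two theorems also control the ends of the information curve.

**Corollary 4 (High resolution and finite-information floors).** *Fix an experiment and $d\ge3$.*

*(a) The lower and upper limits of $\mathsf R_d(D)/\log_2(1/D)$ as $D\downarrow0$ equal the corresponding limits for $\mathsf R_2$.*

*(b) The floors satisfy $\Gamma_2\le\Gamma_d\le4\sqrt{2d}\,\Gamma_2$. Over all experiments, the factor $4\sqrt{2d}$ cannot be replaced by one smaller than $(d-1)/\sqrt d$.*

*Proof.* Theorem 3(i) gives $\mathsf R_2(D)\le\mathsf R_d(D)\le\mathsf R_2(D/m)$, which proves (a) and the first inequality in (b). For the second, apply Theorem 3(ii) with any $D>\Gamma_2$ and $\lambda>4\sqrt{2d}$. Theorem 3(iv) gives the last assertion. $\square$

The square-root bound alone would permit the coefficient in (a) to double, and would give only $\Gamma_d\le\sqrt{2d\,\Gamma_2}$.

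At small regret, using the same summary for $d$ actions can multiply regret by $\binom d2$. A new finite summary can always reduce this multiplier to order $\sqrt d$. In the worst case, however, any fixed improvement on $\binom d2$ multiplies the information by at least $D^{-4+o(1)}$.

Two gaps remain. The bounds in (5) differ by a factor of order $\log^2(1/D)$. Also, the allowance at which the price becomes finite is located only within a constant factor. For $(d-1)/\sqrt d\le\lambda\le4\sqrt{2d}$ with $\lambda<\binom d2$, we prove the lower bound (4) but no upper bound.

## References

[1] M. Soltanalian. Why finite intelligence works in an infinite world: A mathematical theory. arXiv:2611.18538, 2026.

[2] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

[3] J. Pfanzagl. A characterization of sufficiency by power functions. *Metrika* 21:197–199, 1974.

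[4] L. Hu and Y. Wu. Calibration error for decision making. arXiv:2404.13503, 2024.

[5] R. V. Tabri. Information loss in Bayesian decision problems: A partial-matching perspective. arXiv:2612.24259, 2026.

[6] A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices* 2009(6):1026–1106, 2009.

[7] M. Whitmeyer. Making information more valuable. arXiv:2210.04418, 2022.

[8] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19:175–220, 1999.

[9] T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics* 1:8–28, 2006.

[10] L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

[11] M. Bedaywi, S. Emmons, N. Haghtalab, and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.

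[12] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54:4750–4755, 2008.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica* 58:197–208, 1976.

[15] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28:100–113, 1975.

---

# Supplementary proofs

Pairs of actions are written $e=\{a,b\}$ with $a<b$. For a vector $x$ and an index set $S$, put $x^S=\prod_{j\in S}x_j$.

## A Sharpness for a fixed state

We prove the remaining assertions of Theorem 2. For each $0<\eta\le1$, we construct an experiment and a statistic $A$ with
$$
\Delta_d(A)\ge\frac\eta{16},\qquad
\Delta_2(A)\le\frac{\eta}{16m}(1+C_0d\eta),\qquad C_0=88\cdot3^8.
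\tag{6}
$$

### A.1 The experiment and its large menu

The source space is $\{\pm1\}^d$, with uniform measure $P$. For $e=\{a,b\}$, let $\theta^e$ be the point whose positive coordinates are exactly $a$ and $b$. Put $u_e=(\theta_a-\theta_b)/2$.

Let $\chi_1,\dots,\chi_{d-1}$ list the function $(\theta_a+\theta_b)/2$ and the coordinates $\theta_c$ with $c\notin e$. Under $P$, these functions are independent, centered, and bounded by one. For $x\in\{\pm1\}^{d-1}$, define the probability measure
$$
Q_{e,x}=\prod_{j=1}^{d-1}(1+\rho x_j\chi_j)\,P,\qquad\rho=3^{-4}.
$$

Draw independently a uniform pair $e$, a fair sign $\sigma$, uniform vectors $x^{(k)}\in\{\pm1\}^{d-1}$, and weights $t_k$ uniform on $[0,1/(k(k+1))]$, for $k\ge1$. Put $A=(e,(x^{(k)},t_k)_{k\ge1})$ and $Y=(A,\sigma)$. The posterior is
$$
\Pi_Y=\frac12\delta_{\theta^e}+\frac14(1+\eta\sigma u_e)P+\frac14\Big(P+\sum_kt_k(Q_{e,x^{(k)}}-P)\Big).
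$$
This is a probability measure because $\sum_kt_k\le1$.

Consider the losses $\ell_c=(1-\theta_c)/2$. Actions outside $e$ have posterior loss at least $1/2$, and actions in $e$ have posterior loss at most $1/2$. Each $Q_{e,x}$ is symmetric in coordinates $a$ and $b$, so $Q_{e,x}u_e=0$. Since $Pu_e^2=1/2$,
$$
\Pi_Y(\ell_b-\ell_a)=\Pi_Yu_e=\eta\sigma/8.
$$
The sign $\sigma$ is independent of $A$. The regret of $A$ on this task is therefore $\eta/16$.

### A.2 The mask spreads every posterior mean

Fix $f$ with $|f|\le1$. Put $Z=\mathbb E[f\mid A]$, $v_c=P(f\theta_c)$, and
$$
\kappa_e=\frac{(v_a+v_b)^2}4+\sum_{c\notin e}v_c^2.
$$

**Lemma 5.** *If $\kappa_e>0$, the conditional law of $Z$ given $e$ has a density bounded by $64\cdot3^8/\kappa_e$.*

*Proof.* Put $c_S=P(f\chi^S)$ and
$$
\xi(x)=Q_{e,x}f-Pf=\sum_{S\ne\emptyset}\rho^{|S|}c_Sx^S.
$$
The functions $\chi^S$ are orthogonal and have norm at most one, so $\sum_Sc_S^2\le1$. The singleton coefficients have squared sum $\kappa_e$. Hence $\tau=\|\xi\|_2$ satisfies $\rho^2\kappa_e\le\tau^2\le1$.

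Hypercontractivity on the cube states that $\|g\|_4^2\le\sum_S3^{|S|}\widehat g(S)^2$ [13, Chapter 9]. Since $3\rho^2=(\rho^2)^{7/8}$, Hölder's inequality gives
$$
\|\xi\|_4^2\le\sum_{S\ne\emptyset}(\rho^{2|S|})^{7/8}c_S^2\le\tau^{7/4}.
$$
The Paley–Zygmund inequality then yields
$$
p:=\mathbb P\{|\xi|\ge\tau/2\}\ge\frac9{16}\,\frac{\tau^4}{\tau^{7/2}}\ge\frac{\sqrt\tau}2.
$$

Given $e$, the variable $Z$ is a constant plus $\frac14\sum_kt_k\xi(x^{(k)})$. Let $N$ be the first index with $|\xi(x^{(N)})|\ge\tau/2$. Condition on all the $x^{(k)}$ and on every weight except $t_N$. Then $Z$ is uniform on an interval of length at least $\tau/(8N(N+1))$.

The index $N$ is geometric, so $\mathbb E[N(N+1)]=2/p^2\le8/\tau$. Averaging bounds the density by $64/\tau^2\le64\cdot3^8/\kappa_e$. $\square$

### A.3 The binary regret

We have $\mathbb E[f\mid Y]=Z+\eta\sigma(v_a-v_b)/8$. Put $g_e=\eta|v_a-v_b|/8$. Since $P|\theta_a-\theta_b|=1$, we have $g_e\le\eta/8$. Averaging over $\sigma$ shows that the regret associated with $f$ in (1) is
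$$
\frac1{2m}\sum_e\mathbb E\big[(g_e-|Z|)_+\mid e\big].
\tag{7}
$$
This vanishes if $v=0$. Otherwise, relabel so that $|v_1|\ge|v_2|\ge\cdots\ge|v_d|$. The pair $\{1,2\}$ contributes at most $\eta/8$ to the sum.

Every other pair has $\kappa_e\ge|v|^2/11$. If $1\notin e$, then $v_a^2+v_b^2\le2v_1^2\le2\kappa_e$, so $|v|^2\le3\kappa_e$. If $e=\{1,b\}$ with $b\ne2$, then
$$
|v_b|\le|v_2|\le\sqrt{\kappa_e},\qquad|v_1|\le|v_1+v_b|+|v_b|\le3\sqrt{\kappa_e},
$$
so $|v|^2\le11\kappa_e$.

Now $\int(g-|z|)_+\,dz=g^2$ and $\sum_{a<b}(v_a-v_b)^2\le d|v|^2$. By Lemma 5, these other pairs together contribute at most
$$
\frac{11\cdot64\cdot3^8}{|v|^2}\sum_eg_e^2\le11\cdot3^8\,d\eta^2.
$$
Substitution in (7) proves (6).

Take $\eta=C_0^{-1/2}\min\{m\delta,\sqrt{d\delta},1\}$. Since $m\ge d^2/4$, (6) gives $\Delta_2(A)\le\delta/16+\delta/4\le\delta$. This proves the lower bound in (2).

For the limiting slope, let $\delta$ be small and choose $\eta$ so that the second bound in (6) equals $\delta$. Then $\Phi_d(\delta)/\delta\ge m/(1+C_0d\eta)$, which tends to $m$ as $\delta\downarrow0$. This completes the proof of Theorem 2. $\square$

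Truncating the series and rounding the weights down changes every posterior by arbitrarily little in total variation. The lower bounds therefore also hold for finite experiments and finite deterministic statistics.

## B Two rounds of refinement

We prove Theorem 3(ii). The following lemma is a one-sided form of the refinement argument in [8, 9].

**Lemma 6.** *Suppose $I(V;V')\le M<\infty$, and let $\varepsilon>0$. There is a statistic $B=B(V)$ with at most $M/(2\varepsilon^2)$ binary digits such that every measurable $f$ with values in $[0,1]$ satisfies*
$$
\big\|\mathbb E\big[f(V)-\mathbb E[f(V)\mid B]\;\big|\;V'\big]\big\|_1\le\varepsilon.
\tag{8}
$$

*Proof.* Start with the empty statistic. Suppose (8) fails for some $f$. Since $f=\int_0^1\mathbf 1\{f>t\}\,dt$, it also fails for an indicator $J=J(V)$. Conditional Jensen's inequality gives
$$
\mathbb E\big|\mathbb E[J\mid B,V']-\mathbb E[J\mid B]\big|>\varepsilon.
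$$
By Pinsker's inequality, $I(J;V'\mid B)\ge2\varepsilon^2$. Append $J$ to $B$. Each such step increases $I(B;V')$ by at least $2\varepsilon^2$, and this information never exceeds $M$. $\square$

Let $\Delta_2(U)\le D$ and $M=I(Y;U)<\infty$. Then $I(\Theta;U)\le M$. Apply Lemma 6 with $(V,V')=(\Theta,U)$ to obtain $B=B(\Theta)$ with at most $M/(2\varepsilon^2)$ digits. Since $I(Y;B)\le H(B)$, a second application with $(V,V')=(Y,B)$ gives $A=A(Y)$ with at most $M/(4\varepsilon^4)$ digits.

Let $f=f(\Theta)$ and $\psi=\psi(Y)$ take values in $[0,1]$. Put $\widetilde f=f-\mathbb E[f\mid B]$ and $\widetilde\psi=\psi-\mathbb E[\psi\mid A]$. Both are centered and bounded by one in absolute value.

Because $B$ is a function of the source, $\widetilde f$ is admissible in (1). Hence
$$
\|\mathbb E[\widetilde f\mid Y]\|_1\le2D+\|\mathbb E[\widetilde f\mid U]\|_1\le2D+\varepsilon.
$$
The second application of the lemma gives $\|\mathbb E[\widetilde\psi\mid B]\|_1\le\varepsilon$. Therefore
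$$
\mathbb E[f\widetilde\psi]=\mathbb E[\widetilde f\widetilde\psi]+\mathbb E\big[(\mathbb E[f\mid B]-\tfrac12)\widetilde\psi\big]\le2D+\tfrac32\varepsilon.
$$
Choose $f$ to indicate the set where the centered function $\mathbb E[\widetilde\psi\mid\Theta]$ is positive. This gives
$$
\big\|\mathbb E[\widetilde\psi\mid\Theta]\big\|_1\le4D+3\varepsilon
\qquad\text{for every }0\le\psi\le1.
\tag{9}
$$

Now fix a $d$-action task and a Bayes rule based on $Y$. Let $\psi_a$ indicate that this rule chooses $a$, and put $h_a=\mathbb E[\widetilde\psi_a\mid\Theta]$. A decoder observing $A$ can choose action $a$ with probability $\mathbb E[\psi_a\mid A]$. Since each $h_a$ is centered, its excess risk is
$$
-\sum_a\mathbb E[\ell_ah_a]\le\frac12\sum_a\|h_a\|_1.
$$

For independent fair signs $\sigma_a$, Khintchine's inequality states that $\mathbb E|\sum_a\sigma_ax_a|\ge|x|/\sqrt2$ for every real vector $x$ [14]. Applying it pointwise, together with Cauchy–Schwarz, gives
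$$
\sum_a\|h_a\|_1\le\sqrt{2d}\;\mathbb E_\sigma\Big\|\sum_a\sigma_ah_a\Big\|_1.
$$
Since $\sum_ah_a=0$, the signed sum equals $2\sum_{a:\sigma_a=1}h_a$. By (9), its norm is at most $2(4D+3\varepsilon)$. Consequently,
$$
\Delta_d(A)\le\sqrt{2d}\,(4D+3\varepsilon),\qquad I(Y;A)\le\frac M{4\varepsilon^4}.
$$
Set $\varepsilon=(\lambda-4\sqrt{2d})D/(3\sqrt{2d})$ and take the infimum over $U$. This proves (3). $\square$

## C The fourth-power lower bound

We prove Theorem 3(iii).

### C.1 Many weak signals in a short sample

Fix $0<\beta<1$. All asymptotic statements in this appendix refer to $\eta\downarrow0$ with $\beta$ fixed. Put
$$
r=\Big\lfloor\frac{\beta^2}{\eta^2}\Big\rfloor,\qquad
\alpha=\frac\eta{\sqrt r},\qquad
n=\Big\lfloor\frac1{20\alpha^2\ln(1/\alpha)}\Big\rfloor.
$$
Then $\alpha\sim\eta^2/\beta$, and
$$
\eta\sqrt r\le\beta,\qquad n\asymp\frac{\eta^{-4}}{\ln(1/\eta)},\qquad n\eta^4\to0.
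\tag{10}
$$

We use the standard polynomial construction of four-wise independent signs. Choose a field $\mathbb F$ of characteristic two with $n\le|\mathbb F|<2n$, distinct points $x_1,\dots,x_n\in\mathbb F$, and a nonzero $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2$. Let $W$ consist of the words $\big((-1)^{\pi(q(x_i))}\big)_{i\le n}$, where $q$ ranges over polynomials of degree at most three.

The set $W$ is a subgroup of $\{\pm1\}^n$, with $W=-W$ and $|W|\le16n^4$. By polynomial interpolation, any four coordinates of a uniform $\omega\in W$ are independent fair signs. Thus every unit vector $u$ satisfies
$$
\mathbb E\langle u,\omega\rangle=0,\qquad
\mathbb E\langle u,\omega\rangle^2=1,\qquad
\mathbb E\langle u,\omega\rangle^4\le3.
\tag{11}
$$

Let $P_0$ be the uniform measure on $\Omega=W^r$, whose points are written $(w_1,\dots,w_r)$. Put
$$
s=r^{-1/2}\sum_{j=1}^rw_j\in\mathbb R^n,\qquad
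v(f)=P_0(fs),\qquad
\phi_i=\operatorname{sgn}(s_i),
$$
with $\operatorname{sgn}0=0$. The coordinates of $s$ are orthonormal, so $|v(f)|\le1$ whenever $|f|\le1$.

Call $\sigma\in\{\pm1\}^n$ *good* if $\alpha|\langle\sigma,w\rangle|\le1$ for all $w\in W$. Put
$$
L_\sigma=\prod_{j=1}^r(1+\alpha\langle\sigma,w_j\rangle).
$$
Let $P_\sigma=L_\sigma P_0$ for good $\sigma$, and $P_\sigma=P_0$ otherwise. Each $P_\sigma$ is a probability measure.

For $\omega\in W$, let $Q_\omega$ be the law on $\Omega$ obtained by placing $\omega$ at a uniformly chosen position and filling the other positions independently and uniformly. Define
$$
F_f(\omega)=\sqrt r\,(Q_\omega f-P_0f).
$$

**Lemma 7.** *Let $\sigma$ and $\omega$ be uniform, and put $\mu=\sqrt{2/\pi}$. The following statements hold uniformly over $f:\Omega\to[-1,1]$ and $i\le n$.*

*(a) $\mathbb E_\sigma\big|P_\sigma f-\mathbb E_\sigma P_\sigma f-\eta\langle\sigma,v(f)\rangle\big|=o(\eta)$.*

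*(b) $|v(f)|\le\mu+o(1)$, and $\mathbb E_\sigma|P_\sigma\phi_i-\mu\eta\sigma_i|=o(\eta)$.*

*(c) $\mathbb E_\omega F_f(\omega)^2\le1$, and $\mathbb E_\omega[F_f(\omega)\,\omega]=v(f)$.*

*Proof.* (a) Let $R_\sigma=L_\sigma-1-\eta\langle\sigma,s\rangle$. It consists of the terms of the product that involve at least two samples. Terms involving different sets of samples are orthogonal under $P_0$, so
$$
P_0(R_\sigma R_{\sigma'})=\sum_{l\ge2}\binom rl\alpha^{2l}\langle\sigma,\sigma'\rangle^l.
$$
This kernel depends only on the coordinatewise product of $\sigma$ and $\sigma'$. In the Walsh expansion $R_\sigma=\sum_S\sigma^S\widehat R_S$, the functions $\widehat R_S$ are therefore orthogonal in $L^2(P_0)$. Their squared norms are
$$
\nu_S=\sum_{l\ge2}\binom rl\alpha^{2l}\,\mathbb E_\sigma\Big[\sigma^S\Big(\sum_i\sigma_i\Big)^l\Big].
$$
Every expectation in this sum is nonnegative, and $\binom rl\alpha^{2l}\le\eta^{2l}/l!$. Moreover,
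$$
\mathbb E_\sigma\big[\sigma^Se^{\eta^2\sum_i\sigma_i}\big]=(\tanh\eta^2)^{|S|}(\cosh\eta^2)^n\le\eta^{2|S|}e^{n\eta^4/2}.
$$
Subtracting the terms $l=0$ and $l=1$ of the exponential series gives
$$
\nu_S\le\eta^{2|S|}\big(e^{n\eta^4/2}-\mathbf 1\{|S|\le1\}\big).
$$
By (10), $\nu_\emptyset=o(1)$ and $\max_{S\ne\emptyset}\nu_S=o(\eta^2)$.

Put $c_f=P_0f+P_0(f\widehat R_\emptyset)$, so that $|c_f|\le2$ for small $\eta$. Bessel's inequality gives
$$
\mathbb E_\sigma\big|P_0(fL_\sigma)-c_f-\eta\langle\sigma,v(f)\rangle\big|^2
=\sum_{S\ne\emptyset}\big(P_0(f\widehat R_S)\big)^2
\le\max_{S\ne\emptyset}\nu_S=o(\eta^2).
$$
This controls the good vectors. By Hoeffding's inequality and $n\le\alpha^{-2}$, the remaining vectors have probability at most
$$
2|W|e^{-1/(2n\alpha^2)}\le32n^4\alpha^{10}\le32\alpha^2=O(\eta^4).
$$
On them, $|P_\sigma f-c_f-\eta\langle\sigma,v(f)\rangle|\le3+\eta|\langle\sigma,v(f)\rangle|$. By Cauchy–Schwarz, their contribution to its expectation is $O(\eta^3)$. Thus
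$$
\mathbb E_\sigma\big|P_\sigma f-c_f-\eta\langle\sigma,v(f)\rangle\big|=o(\eta).
$$
In particular, $\mathbb E_\sigma P_\sigma f=c_f+o(\eta)$. This proves (a).

(b) We have $|v(f)|\le\sup_{|u|=1}P_0|\langle u,s\rangle|$. By (11) and Lyapunov's central limit theorem, $\langle u,s\rangle$ converges to a standard normal along every sequence $\eta\downarrow0$ and every choice of unit vectors. Its second moment is one, so its first absolute moment tends to $\mu$. This proves the first assertion.

For $k\ne i$, the variables $s_i$ and $s_k$ are independent under $P_0$. Hence the only nonzero coordinate of $v(\phi_i)$ is the $i$th, which equals $P_0|s_i|=\mu+o(1)$. Negating all samples gives $P_{-\sigma}\phi_i=-P_\sigma\phi_i$, so $\mathbb E_\sigma P_\sigma\phi_i=0$. The second assertion now follows from (a).

(c) Put $f_j(\omega)=P_0(f\mid w_j=\omega)-P_0f$. Then $F_f=r^{-1/2}\sum_jf_j$. The functions $f_j(w_j)$ are projections of $f$ onto mutually orthogonal subspaces. Cauchy–Schwarz therefore gives $\mathbb EF_f^2\le\sum_j\mathbb Ef_j^2\le1$. Finally, $\mathbb E[f_j(\omega)\omega]=P_0(fw_j)$, and summing over $j$ proves the identity. $\square$

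### C.2 The experiment

Fix $1\le\lambda<m$. Choose $0<\gamma<1$ such that
$$
\lambda\Big(\frac1m+\frac{3\gamma}\mu\Big)<1.
\tag{12}
$$
Put $p=\gamma^4/(3\cdot8^4)$. Choose a positive integer $K$, and then $\beta$, so that
$$
\Big(1-\frac pm\Big)^K+\frac1K\le\gamma,\qquad\beta=\frac{\gamma^2}{8K^2}.
\tag{13}
$$
These constants depend only on $d$ and $\lambda$. Given a small $D$, define $\eta$ by
$$
D=\frac\eta8\Big(\frac\mu m+3\gamma\Big).
\tag{14}
$$

For each pair $e=\{a,b\}$, let $z_e\in\mathbb R^d$ equal $1$ at $a$, $-1$ at $b$, and zero elsewhere. Put $G_{ee'}=\frac12\langle z_e,z_{e'}\rangle$. Then $G_{ee}=1$, and $|G_{ee'}|\le1/2$ for $e'\ne e$.

The source space is the disjoint union, over all pairs $e$, of a copy $\Omega_e$ of $\Omega$ and an additional point $o_e$. A superscript $e$ places a measure on $\Omega_e$. For a function $f$ of the source, $f_e$ denotes its restriction to $\Omega_e$.

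For $e'\ne e$, $\omega\in W$, and $t\in[0,1]$, define the mask
$$
N_{e,e',\omega,t}=\frac{1-t}2\big(P_0^{e'}+P_0^e\big)
+\frac t2\Big(Q_\omega^{e'}+\frac{1-G_{ee'}}2Q_\omega^e+\frac{1+G_{ee'}}2Q_{-\omega}^e\Big).
$$
It is a probability measure, and
$$
N_{e,e',\omega,t}f=\frac{P_0f_{e'}+P_0f_e}2+\frac t{2\sqrt r}\,\xi_{e,e'}(\omega),
\tag{15}
$$
where
$$
\xi_{e,e'}(\omega)=F_{f_{e'}}(\omega)+\frac{1-G_{ee'}}2F_{f_e}(\omega)+\frac{1+G_{ee'}}2F_{f_e}(-\omega).
$$
For $|f|\le1$, Lemma 7(c) gives
$$
\|\xi_{e,e'}\|_2\le2,\qquad
\mathbb E_\omega[\xi_{e,e'}(\omega)\,\omega]=v(f_{e'})-G_{ee'}v(f_e).
\tag{16}
$$

Draw a uniform pair $e$. Given $e$, draw independently, for $1\le k\le K$, a uniform pair $e_k\ne e$, a uniform word $\omega_k\in W$, and a uniform weight $t_k\in\{1/K,2/K,\dots,1\}$. Put $A=(e,(e_k,\omega_k,t_k)_{k\le K})$.

Let $\sigma$ be uniform on $\{\pm1\}^n$ and independent of $A$. The evidence is $Y=(A,\sigma)$, and its posterior is
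$$
\Pi_Y=\frac12\delta_{o_e}+\frac14P_\sigma^e+\frac1{4K}\sum_{k=1}^KN_{e,e_k,\omega_k,t_k}.
\tag{17}
$$
This experiment is finite. The statistic $A$ has at most $m(16mn^4K)^K$ values, so it can be stored in $O(\log(1/D))$ bits.

### C.3 The short message serves every binary task

Fix $f$ with $|f|\le1$. Put $v_e=v(f_e)$, $Z=\mathbb E[f\mid A]$, and
$$
J_e=\mathbb E\big[\,|\mathbb E[f\mid Y]|-|Z|\;\big|\;e\big].
$$
The regret associated with $f$ in (1) is $(2m)^{-1}\sum_eJ_e$. By (17),
$$
\mathbb E[f\mid Y]=Z+\tfrac14(P_\sigma f_e-\mathbb E_\sigma P_\sigma f_e).
$$
Lemma 7(a) replaces the last term by $\frac\eta4\langle\sigma,v_e\rangle$, with an $L^1$ error $o(\eta)$ uniform in $f$. For every real $z$,
$$
\mathbb E_\sigma\Big|z+\frac\eta4\langle\sigma,v_e\rangle\Big|\le\sqrt{z^2+\frac{\eta^2|v_e|^2}{16}}.
$$
Since $\sigma$ is independent of $A$ and $|v_e|\le1$, it follows that
$$
J_e\le\mathbb E\Big[\min\Big\{\frac{\eta|v_e|}4,\frac{\eta^2}{32|Z|}\Big\}\;\Big|\;e\Big]+o(\eta).
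\tag{18}
$$

Let $e_*$ maximize $|v_e|$. Lemma 7(b) gives $J_{e_*}\le\mu\eta/4+o(\eta)$. We claim that
$$
J_e\le\gamma\eta/2+o(\eta)\qquad\text{for every }e\ne e_*.
\tag{19}
$$

If $|v_e|\le\gamma$, the claim follows from (18). Otherwise,
$$
|v_{e_*}-G_{ee_*}v_e|\ge|v_{e_*}|-\tfrac12|v_e|\ge\gamma/2.
$$
Let $u$ be the unit vector in the direction of $v_{e_*}-G_{ee_*}v_e$, and write $\xi=\xi_{e,e_*}$. Split the expectation in (16) according to whether $|\xi|>\gamma/4$. Hölder's inequality with exponents $2,4,4$, together with (11), gives
$$
\frac\gamma2\le\mathbb E[\xi(\omega)\langle u,\omega\rangle]
\le\frac\gamma4+2\cdot3^{1/4}\,\mathbb P\{|\xi|>\gamma/4\}^{1/4}.
$$
Thus $\mathbb P\{|\xi|>\gamma/4\}\ge p$.

Given $e$, with probability at least $1-(1-p/m)^K$ some index $k$ has both $e_k=e_*$ and $|\xi(\omega_k)|>\gamma/4$. Take the first such index, and condition on every component of $A$ except $t_k$. By (15) and (17), the $K$ equally likely values of $Z$ form an arithmetic progression with spacing greater than $2\zeta$, where
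$$
\zeta=\frac\gamma{64K^2\sqrt r}.
$$
At most one of these values lies in $[-\zeta,\zeta]$. Hence (13) gives $\mathbb P\{|Z|\le\zeta\mid e\}\le\gamma$. Substituting in (18) and using $\eta\sqrt r\le\beta$, we obtain
$$
J_e\le\frac{\gamma\eta}4+\frac{\eta^2}{32\zeta}+o(\eta)
\le\frac{\gamma\eta}4+\frac{2K^2\beta}\gamma\,\eta+o(\eta)
=\frac{\gamma\eta}2+o(\eta).
$$
This proves (19).

All error terms are uniform in $f$. Summing over pairs gives, for small $\eta$,
$$
\Delta_2(A)\le\frac\eta8\Big(\frac\mu m+2\gamma\Big)+o(\eta)\le D.
$$
This proves the first inequality in (4).

### C.4 The larger menu needs information about every sign

For $1\le i\le n$, define a $d$-action task by
$$
\ell_c^i=\frac{1+z_{e'}(c)\phi_i}2\ \text{ on }\Omega_{e'},\qquad
\ell_c^i(o_{e'})=\mathbf 1\{c\notin e'\},
$$
for every pair $e'$ and action $c$.

Suppose the evidence names $e=\{a,b\}$. The atom in (17) gives every action outside $e$ posterior loss at least $1/2$. Both actions in $e$ have posterior loss at most $1/2$.

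The difference $f=\ell_a^i-\ell_b^i$ vanishes at $o_e$ and equals $G_{ee'}\phi_i$ on $\Omega_{e'}$. Since $\phi_i$ is odd under negation of all samples, $P_0\phi_i=0$ and $F_{\phi_i}$ is odd. For this $f$,
$$
\xi_{e,e'}=\Big(G_{ee'}+\frac{1-G_{ee'}}2-\frac{1+G_{ee'}}2\Big)F_{\phi_i}=0.
$$
By (15), every mask in (17) integrates $f$ to zero. Therefore
$$
\Pi_Y(\ell_a^i-\ell_b^i)=\tfrac14P_\sigma\phi_i.
\tag{20}
$$

Let $U$ be any retained state with $\Delta_d(U)\le\lambda D$. Give the decoder $e$ in addition to $U$. This cannot increase its regret, and it now has a Bayes rule that always chooses an action in $e$. On task $i$, put $\widehat\sigma_i=1$ if this rule chooses $b$, and $\widehat\sigma_i=-1$ if it chooses $a$. By (20) and Lemma 7(b),
$$
\lambda D\ge\frac14\,\mathbb E(-\widehat\sigma_iP_\sigma\phi_i)_+
\ge\frac{\mu\eta}4\,\mathbb P\{\widehat\sigma_i\ne\sigma_i\}-o(\eta),
$$
uniformly in $i$ and $U$. By (12) and (14), there is $q<1/2$, depending only on $d$ and $\lambda$, such that each of these error probabilities is at most $q$ for small $\eta$.

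The signs are mutually independent and independent of $e$. Writing $h_2$ for binary entropy, Fano's inequality gives
$$
I(Y;U)\ge I(\sigma;U\mid e)=I(\sigma;U,e)\ge\sum_{i=1}^nI(\sigma_i;U,e)\ge n\,[1-h_2(q)].
$$
Equations (10) and (14) now give the second inequality in (4). $\square$

## D An infinite price

We prove Theorem 3(iv). Put $\tau=2\sqrt d\,D\le1/2$. Let $x$ be uniform on $\{\pm1\}^d$, write $\bar x=d^{-1}\sum_ax_a$, and draw $y\in\{1,\dots,d\}$ with
$$
\mathbb P\{y=a\mid x\}=\frac{1+\tau(x_a-\bar x)}d.
$$
Then $y$ is uniform. Let $(x^{(i)},y_i)_{i\ge1}$ be independent copies of $(x,y)$, and put $\Theta=(x^{(i)})_{i\ge1}$ and $Y=(y_i)_{i\ge1}$.

If $\sum_a\psi(a)=0$, then $\mathbb E[\psi(y)\mid x]=(\tau/d)\sum_a\psi(a)x_a$. Its $L^2$ norm is $(\tau/\sqrt d)\|\psi(y)\|_2$. The maximal correlation of $x$ and $y$ is therefore $\tau/\sqrt d=2D$.

The maximal correlation of a finite product of independent pairs is the largest of their individual maximal correlations [15]. The bound extends to the infinite product by $L^2$ approximation. Thus $\|\mathbb E[f\mid Y]-\mathbb Ef\|_2\le2D$ for every function $f$ of the source with $|f|\le1$. By (1), a constant state has binary regret at most $D$. Hence $\mathsf R_2(D)=0$.

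For each $i$, consider the losses $\ell_a^i=(1-x_a^{(i)})/2$. Direct calculation gives
$$
\mathbb E[x_a^{(i)}\mid Y]=\tau\Big(\mathbf 1\{a=y_i\}-\frac1d\Big).
$$
The optimal action is $y_i$, and every other action has excess posterior loss $\tau/2=\sqrt d\,D$.

If $\Delta_d(U)\le\lambda D$, then $U$ predicts each $y_i$ with error probability at most $\lambda/\sqrt d<1-1/d$. By Fano's inequality, $I(y_i;U)$ is bounded below by a positive constant independent of $i$. The $y_i$ are independent, so
$$
I(Y;U)\ge\sum_{i\ge1}I(y_i;U)=\infty.
$$
Therefore $\mathsf R_d(\lambda D)=\infty$. $\square$
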